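# Beyond Coverage: Varentropy Sets the Cost of Learning a Language Model from Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment can be posed as learning a target language model (LM) from comparisons whose odds are a power $\gamma$ of the target's probability ratio. Known guarantees for this model are $O(1/n)$ in KL divergence, with constants exponential in the response length. We ask how many such preferences one sample from the target is worth. The answer is governed by the *varentropy* $V$, the variance of a response's log-probability. Around every reference model, we determine the minimax risk with adaptively chosen pairs up to universal constants, at every sample size. If the log-probabilities have no large gaps and no response dominates, one sample is worth $\Theta(\gamma^{-2}+V)$ preferences, and we identify the sharp constant of each term. The usual way of collecting pairs is far worse. For two standard families of long-response models, independent pairs from a reference within a factor of two of the target have minimax rate $n^{-1/2}$. In one family this holds for all $n$. In the other it holds, with an explicit logarithmic correction, until $n$ is exponential in the length. We also find the sharp rates for the best independent sampler and for selecting one pair from $k$ generations.

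## 1 Introduction

Yun et al. [1] treat alignment as estimating a target LM $\pi^*$ from labels with law

$$
\mathbb P(a\succ b\mid x)=\frac{\pi^*(a\mid x)^\gamma}{\pi^*(a\mid x)^\gamma+\pi^*(b\mid x)^\gamma}. \tag{1}
$$

They draw $a,b$ independently from a sampler $\mu$. For a finite class $\Pi\ni\pi^*$, their preference maximum likelihood estimate (PMLE) has KL error $O(C_\Pi\ln|\Pi|/(\gamma^2n))$, where $C_\Pi$ measures coverage. The hidden constant is of order $e^{(8+4\gamma)R}$, where $R$ bounds the centered log-probabilities. They suggest that a good reference model might reduce this dependence.

In (1), the reward is the log-probability itself. Two long responses typically have very different log-probabilities, so their comparison is nearly deterministic, however good the coverage is. A *demonstration*, meaning a sample from $\pi^*$, has no such problem. This raises a question.

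> *How many preferences is one demonstration worth, and which pairs must be compared to get that price?*

**Table 1.** Minimax KL risk over classes of $2^d$ models within a factor of two of the reference. Responses have length of order $H$. Rates are capped at 1, and the last three rows are tight in the ranges given by the theorems.

| Data | Variable length ($V\asymp H^2$) | Fixed length ($V\asymp H$) | Result |
|---|---|---|---|
| Demonstrations | $O(d/n)$ | $O(d/n)$ | classical [2] |
| Best pairs, adaptive or not | $H^2d/n$ | $Hd/n$ | Thms. 3, 7 |
| Best independent sampler | $\gamma H^3d/n$ | $\gamma H^{3/2}d/n$ | Thm. 7 |
| Independent pairs from the reference | $(\gamma H^3d/n)^{1/2}$ | $(\gamma H^{3/2}d/n)^{1/2}\ln^{-3/4}\frac{4n}{\gamma V^{3/2}d}$ | Thm. 8 |

**Our contributions.**

- **Optimal pairs** (Section 3). One formula gives the minimax risk around every reference. PMLE attains it on a non-adaptive *ladder* of responses with nearby probabilities. The formula yields the exchange rate $\gamma^{-2}+V$ and a guarantee free of $R$.
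- **Independent pairs** (Section 4). Drawing the two responses independently costs a further factor $\gamma\sqrt V$, even with the best sampler.
- **On-policy pairs** (Section 5). Drawing them from the reference changes the exponent of $n$, for every estimator. We determine how the fast rate returns as the number of generations per label grows.

Appendix A discusses related work, and Appendix B contains all proofs.

## 2 Preliminaries

**Preference model.** The response space $\mathcal A$ is finite or countable, and $0<\gamma\le1$ is known. Prompts are drawn from $\mathcal D$, and KL divergences between LMs are averaged over $\mathcal D$. PMLE maximizes the likelihood of the labels under (1) over $\Pi$. We write $\sigma$ for the logistic function.

**Theoretical setup.** Fix a positive reference distribution $p$ on $\mathcal A$, used at every prompt. Corollary 5 allows it to vary with the prompt. Its *surprisal* is $S(a)=-\ln p(a)$ and its varentropy is $V=\mathrm{Var}_p(S)$. Its *gap* is the supremum of the differences between consecutive values of $S$.

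A *design* is a distribution $q$ on pairs. In each of $n$ rounds, the learner sees a fresh prompt and chooses a design from an allowed set $\mathcal Q$, possibly using the past. It then observes a pair from that design and its label. At the end it outputs any LM $\hat\pi$.

**Definition 1 (Minimax risk).** For integers $d,n\ge1$, put $\varepsilon=d/n$ and

$$
\mathsf M(\mathcal Q)=\sup_{\mathcal D,\Pi}\ \inf_{\text{learner}}\ \max_{\pi^*\in\Pi}\ \mathbb E\,\mathrm{KL}(\pi^*\Vert\hat\pi).
$$

The supremum is over classes with $|\Pi|\le2^d$ and $p/2\le\pi(\cdot\mid x)\le2p$ for all $\pi\in\Pi$ and all $x$. We study three cases:

- $\mathsf M^{\rm all}$ allows every design.
- $\mathsf M^{\rm iid}_\mu$ allows only $\mu\otimes\mu$.
- $\mathsf M^{\rm pool}_k$ allows any rule that selects two of $k\ge2$ fresh independent draws from $p$.

The sampler $\mu=p$ has $C_\Pi\le2$ on these classes, so poor coverage explains none of our lower bounds.

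**Information in a label.** Define

$$
\ell(a,b)=\frac2\gamma\cosh\frac{\gamma(S(a)-S(b))}2,\qquad 
\mathcal E_q(f)=\mathbb E_{(a,b)\sim q}\frac{(f(a)-f(b))^2}{\ell(a,b)^2}.
$$

Then $\ell^{-2}=\gamma^2\sigma'(\gamma(S(a)-S(b)))$. Consider the family $p_t\propto pe^{tf}$ at $t=0$. One demonstration has Fisher information $\mathrm{Var}_p(f)$, and one label has Fisher information $\mathcal E_q(f)$.

**Definition 2 (Ladder distance and exchange rate).** Let $\rho$ be the shortest-path metric on $\mathcal A$ with edge lengths $\ell$. The *exchange rate* $\Lambda(p)$ is the infimum of all $L$ for which some design satisfies $\mathrm{Var}_p(f)\le L\,\mathcal E_q(f)$ for all bounded $f$.

Shortest paths exist because $\ell\ge\max\{2/\gamma,|S(a)-S(b)|\}$ and the sublevel sets of $S$ are finite.

## 3 Ladder Approach

Two responses with very different probabilities are best compared through intermediate responses. The **ladder design** does this in two steps.

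1. Draw $(a,b)$ with probability proportional to $p(a)p(b)\rho(a,b)^2\,\mathbf 1\{\varepsilon\rho(a,b)^2\le1\}$.
2. On a shortest path from $a$ to $b$, choose edge $e$ with probability $\ell(e)/\rho(a,b)$, and label it.

If all weights in step 1 vanish, use any design.

**Convergence guarantee.**

**Theorem 3.** *For all $p,\gamma,d,n$, with universal constants,*

$$
\mathsf M^{\rm all}\asymp\mathbb E_{a,b\sim p}\Big[1\wedge\frac dn\,\rho(a,b)^2\Big].
$$

*PMLE with the ladder design attains the upper bound.*

Thus adaptivity, and knowledge of $\Pi$ when choosing pairs, improve the worst case by at most a constant.

**What is a demonstration worth?** Let $\lambda=\max_{t>0}t/\cosh t=0.6627\ldots$ and $\alpha=\sqrt{2(1-\Vert p\Vert_2^2)}/\gamma$.

**Theorem 4.** *Every $p$ satisfies*

$$
\tfrac18\mathbb E\rho^2\le\Lambda(p)\le\tfrac12\mathbb E\rho^2,\qquad \sqrt{\Lambda(p)}\ge\max\{\alpha,\sqrt V/\lambda\}.
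$$

*If the gap is at most $g\le1/\gamma$, then*

$$
\sqrt{\Lambda(p)}\le\alpha+\frac{\sqrt V}{\lambda(1-\gamma g/2)}.
$$

Hence $\Lambda\asymp\gamma^{-2}+V$ when $g\le1/\gamma$ and $\max_ap(a)\le\frac12$. As $\gamma g\to0$ and $\gamma^2V\to\infty$,

$$
\Lambda/V\to\lambda^{-2}=2.2767\ldots
$$

The term $V$ has a simple source. A demonstration carries information $V$ about the inverse temperature of the target, whereas a label carries at most $\lambda^2$, whatever the pair and whatever $\gamma$.

The gap condition holds if edits that change $S$ by at most $g$ connect all responses. It cannot be dropped. If $p$ puts mass $\frac12$ on one response and spreads the rest evenly over $m$ others, Theorem 4 gives $\Lambda\asymp m^\gamma/\gamma^2$.

**Corollary 5.** *Let $\pi_0$ be any reference LM with $\Lambda_0=\sup_x\Lambda(\pi_0(\cdot\mid x))<\infty$. Let $\Pi\ni\pi^*$ be finite, with $\pi\le C\pi_0$ and $\gamma|\ln(\pi/\pi_0)|\le B$ for all $\pi\in\Pi$. At each prompt, use the ladder design without the indicator. With probability at least $1-\delta$, PMLE satisfies*

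$$
\mathrm{KL}(\pi^*\Vert\hat\pi)+\mathrm{KL}(\hat\pi\Vert\pi^*)\le40\,Ce^{2B}\Lambda_0\,\frac{\ln(|\Pi|/\delta)}n.
$$

The exponential now involves only the distance from the reference.

## 4 Independent Sampling Approach

The setting of [1] draws both responses independently from a sampler fixed before the class. We find the best such sampler for references with a wide, well-behaved surprisal distribution.

**Definition 6.** The reference is *$K$-regular* if its gap is at most $K/\gamma$, $1\le\gamma^2V<\infty$, and $\mathbb E|S-\mathbb ES|^5\le KV^{5/2}$.

**Convergence guarantee.**

**Theorem 7.** *If $p$ is $K$-regular, then, with constants depending only on $K$,*

$$
\mathsf M^{\rm all}\asymp1\wedge\frac{Vd}n,\qquad \inf_\mu\mathsf M^{\rm iid}_\mu\asymp1\wedge\frac{\gamma V^{3/2}d}n.
$$

The sampler must spread over $\gamma\sqrt V$ surprisal bands of width $1/\gamma$. Only a fraction of order $1/(\gamma\sqrt V)$ of its pairs then land in neighboring bands.

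## 5 On-Policy Approach

We now generate responses from the reference itself, and consider two families.

**(a) Variable length.** The reference is autoregressive. After each prefix, it stops with probability in $[1/(KH),K/H]$, and every other available token has probability in $[e^{-K},e^{-1/K}]$. Here $K\ge1$, and the dependence on the prefix is otherwise arbitrary.

**(b) Fixed length.** A response consists of $H$ independent tokens from a positive, non-uniform distribution $\nu$ on a finite vocabulary.

**Convergence guarantee.**

**Theorem 8.** *Let $\tau=k^2n/(d\gamma V^{3/2})$. All constants below depend only on $K$ or $\nu$.*

*(a) If $\gamma H$ exceeds a constant, then $p$ is regular, $V\asymp H^2$, and for all $n,d,k$,*

$$
\mathsf M^{\rm pool}_k\asymp1\wedge\Big(\frac{Vd}n+\tau^{-1/2}\Big).
$$

*(b) There is $c>0$ such that, if $2\le\tau\le e^{c\gamma^2H}$, then $p$ is regular, $V\asymp H$, and*

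$$
\mathsf M^{\rm pool}_k\asymp1\wedge\Big(\frac{Vd}n+\tau^{-1/2}(\ln\tau)^{-3/4}\Big).
$$

*PMLE with a non-adaptive selection rule attains both upper bounds.*

At $k=2$ the second term dominates, which gives the last row of Table 1. No fixed pool size changes its exponent. In family (a) with $n\ge Vd$, a pool of order $\sqrt{\gamma n/(Hd)}$ is necessary and sufficient to match the best design.

**Why is the rate slow?** Misjudging a surprisal tail of mass $u$ by a constant factor costs order $u$ in KL. A demonstration lands in that tail with probability $u$. A comparison is informative about the tail mainly when *both* responses land near it, which has probability of order $u^2$.

**Does a good reference remove the exponential constant?** It does not if the pairs are drawn from that reference. Family (b) meets the realizability and boundedness assumptions of [1], with $R\asymp H$ and $C_\Pi\le2$. Take $k=2$ and $\tau$ near $e^{c\gamma^2H}$. Any risk bound $A\ln|\Pi|/n$, for any estimator, must then have $A\ge e^{\Omega(\gamma^2H)}$. This covers preference distillation and reverse KL minimization, with or without regularization. By Corollary 5, changing the pairs removes the exponential.

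## 6 Conclusion

Under (1), well-chosen preferences replace demonstrations at a price set by varentropy, while on-policy pairs lose the fast rate despite near-perfect coverage.

Our matching bounds are worst-case over classes near the reference, so a particular class may be easier. The ladder design also needs responses at prescribed probabilities. Theorem 8 gives the cost of finding them by plain sampling, and guided decoding may be cheaper. We have not tested these designs on human labels.

# Appendix

## A Related Work

**Distribution learning from preferences.** Dumoulin et al. [3] identify the population optimum, and Yun et al. [1] prove the finite-sample upper bounds that we start from. Jourdan et al. [4] add preferences to pairs that are already demonstrations. Fotakis et al. [5] turn comparisons into exact samples, at a cost polynomial in the number of items.

**Choosing pairs.** Han et al. [7] are closest on design. For a parametric class on a fixed pool, they prove matching bounds through a trace of information matrices, once $n$ passes a model-dependent threshold. Kim et al. [6] prove offline lower bounds caused by poor coverage, and give a design for linear softmax classes. Pukdee et al. [8] bound the error through a connectivity constant, with factors depending on the score range. Our bounds evaluate the optimal design explicitly, at every sample size and with no dependence on the score range. They also exhibit a slow rate that occurs under good coverage.

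**Comparison graphs.** Laplacians and resistances control Bradley–Terry estimation on a given graph [9, 10]. It is known that close opponents supply most of the information [11], and that estimates can be chained through clusters of similar items [12].

**Techniques.** Bridging through intermediate levels is familiar from path sampling [13]. Our upper bounds use canonical paths [14] and weak Poincaré inequalities [16]. The definition of $\Lambda$ is a weighted fastest-mixing problem [15], and maximizing $u^2\sigma'(u)$ is classical in logistic design [17]. Lemmas 10 and 11 use the standard Hellinger analysis of maximum likelihood [2] and Assouad's method.

## B Theoretical Guarantees

### B.1 Auxiliary Lemmas

**Lemma 9.** *Let $u,v\in[u_0-r,u_0+r]$, and let $P,Q$ be Bernoulli laws with means $\sigma(u),\sigma(v)$. With $\mathsf h^2=\sum(\sqrt P-\sqrt Q)^2$,*

$$
\mathsf h^2\ge\tfrac15e^{-r}\sigma'(u_0)(u-v)^2,\qquad \mathrm{KL}(P\Vert Q)\le\tfrac12e^{r}\sigma'(u_0)(u-v)^2.
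$$

*Proof.* Since $|(\ln\sigma')'|\le1$, the function $\sigma'$ is within a factor $e^r$ of $\sigma'(u_0)$ on the interval. The KL bound is then Taylor's theorem for $\ln(1+e^u)$. The angle $\vartheta=\arcsin\sqrt\sigma\in[0,\pi/2]$ has derivative $\sqrt{\sigma'}/2$, and

$$
\mathsf h^2=4\sin^2\tfrac{\vartheta(u)-\vartheta(v)}2\ge\tfrac45(\vartheta(u)-\vartheta(v))^2.\qquad\square
$$

**Lemma 10.** *Let $\Pi$ be as in Corollary 5, and draw pairs from fixed designs $q_x$. For the PMLE $\hat\pi$, put $f_x=\ln(\hat\pi(\cdot\mid x)/\pi^*(\cdot\mid x))$.*

*(i) The sum of the two KL divergences at $x$ is at most $C\,\mathrm{Var}_{\pi_0(\cdot\mid x)}(f_x)$.*

*(ii) With probability at least $1-\delta$, $\ \mathbb E_x\mathcal E_{q_x}(f_x)\le10e^{2B}\ln(|\Pi|/\delta)/n$, where $\ell$ is computed from $\pi_0(\cdot\mid x)$.*

*Proof.* (i) The sum is $J=\sum(\hat\pi-\pi^*)f_x$, which is finite and unchanged by centering $f_x$. Since $|\hat\pi-\pi^*|\le\max(\hat\pi,\pi^*)|f_x|$, we have $\sum(\hat\pi-\pi^*)^2/\pi_0\le CJ$. Cauchy–Schwarz gives $J^2\le CJ\,\mathrm{Var}(f_x)$.

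(ii) Fix $\pi\in\Pi$ and apply Markov's inequality to the square root of its likelihood ratio against $\pi^*$. The probability that this ratio is at least 1 is at most $(1-\mathbb E\mathsf h^2/2)^n$. By Lemma 9 with $r=2B$, this is at most

$$
\exp\big(-ne^{-2B}\,\mathbb E_x\mathcal E_{q_x}(\ln(\pi/\pi^*))/10\big).
$$

Take a union bound over $\Pi$. $\square$

**Lemma 11.** *(i) Suppose $\mathrm{Var}_p(f)\le A+L\,\mathcal E_q(f)$ for all $f:\mathcal A\to[0,1]$. Then PMLE with design $q$ has risk at most $18A+140L\varepsilon$ on every class in Definition 1.*

*(ii) For every $f:\mathcal A\to[0,1]$,*

$$
\mathsf M(\mathcal Q)\ge\frac{\mathrm{Var}_p(f)}{160}\min\Big\{1,\frac{\varepsilon}{\sup_{q\in\mathcal Q}\mathcal E_q(f)}\Big\}.
$$

*Proof.* (i) Use Lemma 10 with $C=2$ and $B=\ln2$. The oscillation of $f_x$ is less than 3, so $\mathrm{Var}_p(f_x)\le9A+L\mathcal E_q(f_x)$. Integrating the tail bound shows that $\mathbb E_x\mathcal E_q(f_x)$ has mean at most $40(d\ln2+1)/n\le70\varepsilon$.

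(ii) After scaling $f$ down, we may assume $\mathcal E_q(f)\le\varepsilon$ on $\mathcal Q$. Let $y=(f-\mathbb E_pf)/8$ and $p_\pm=p(1\pm y)$. Take $d$ equally likely prompts, and let $\Pi$ contain all assignments of $p_+$ or $p_-$ to them.

The log-odds under $p_\pm$ are within $\ln\frac97$ of those under $p$. Also, $\ln(p_+/p_-)$ is a $\frac{16}{63}$-Lipschitz function of $f$. By Lemma 9, the KL divergence between the two label laws on $(a,b)$ is at most $(f(a)-f(b))^2/(20\,\ell(a,b)^2)$.

Consider two targets that differ at one prompt. That prompt occurs with probability $1/d$ in each round, independently of the past. By the chain rule, the two transcripts have KL divergence at most $(n/d)\varepsilon/20=1/20$. By Pinsker's inequality, their total variation distance is less than $1/6$.

Since $p$ is the midpoint of $p_+$ and $p_-$, every distribution $r$ satisfies

$$
\mathrm{KL}(p_+\Vert r)+\mathrm{KL}(p_-\Vert r)\ge\mathbb E_p[(1+y)\ln(1+y)+(1-y)\ln(1-y)]\ge\mathbb E_py^2.
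$$

Under the uniform prior on $\Pi$, the risk at each prompt is therefore at least $\frac12\cdot\frac56\cdot\mathrm{Var}_p(f)/64$. $\square$

### B.2 Proofs for Section 3

Canonical paths can be far from optimal on a general graph. They are sharp here because $\rho$ is almost a line metric.

**Lemma 12.** *Let $o$ be a most likely response and $\varphi=\rho(o,\cdot)$. For all $a,b$,*

$$
|\varphi(a)-\varphi(b)|\le\rho(a,b)\le|\varphi(a)-\varphi(b)|+\tfrac2\gamma\mathbf 1\{a\ne b\}.
$$

*Proof.* The first bound is the triangle inequality. For the second, we may assume $S(a)\le S(b)$, $a\ne b$ and $b\ne o$. A shortest path from $o$ to $b$ has an edge $(y,z)$ with $S(y)\le S(a)\le S(z)$. For $s,t\ge0$ we have $\cosh s+\cosh t\le\cosh(s+t)+1$. So inserting $a$ into this edge adds at most $2/\gamma$ to the length. Hence $\varphi(a)+\rho(a,b)\le\varphi(b)+2/\gamma$. $\square$

*Proof of Theorem 3.* Write $\Delta_ef$ for the increment of $f$ along $e$. On a shortest path from $a$ to $b$, Cauchy–Schwarz gives

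$$
(f(a)-f(b))^2\le\rho(a,b)^2\sum_e\frac{\ell(e)}{\rho(a,b)}\cdot\frac{(\Delta_ef)^2}{\ell(e)^2}. \tag{2}
$$

Recall that $\mathrm{Var}_p(f)=\frac12\mathbb E(f(a)-f(b))^2$. For the ladder design $q$ and $0\le f\le1$, it follows that

$$
\mathrm{Var}_p(f)\le\tfrac12\mathbb P(\varepsilon\rho^2>1)+\tfrac12\mathbb E[\rho^2\mathbf 1\{\varepsilon\rho^2\le1\}]\,\mathcal E_q(f).
$$

Lemma 11(i) gives the upper bound.

For the lower bound we use two random functions into $[0,1]$. Both are $\sqrt\varepsilon$-Lipschitz for $\rho$, so they satisfy $\mathcal E_q\le\varepsilon$ for every design. Put $\Delta=\varphi(a)-\varphi(b)$.

First, let $f=\frac12(1+\sin(\xi\varphi+\theta))$, with $\theta$ uniform on $[0,2\pi]$ and $\xi$ independently uniform on $[0,2\sqrt\varepsilon]$. Using $1-\frac{\sin y}y\ge\frac18\min(y^2,4)$,

$$
\mathbb E_{\theta,\xi}(f(a)-f(b))^2=\frac14\Big(1-\frac{\sin(2\sqrt\varepsilon\Delta)}{2\sqrt\varepsilon\Delta}\Big)\ge\frac18(1\wedge\varepsilon\Delta^2).
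$$

Some realization therefore has variance at least $\frac1{16}\mathbb E[1\wedge\varepsilon\Delta^2]$.

Second, let the values of $f$ be independent and uniform on $\{0,\,1\wedge2\sqrt\varepsilon/\gamma\}$. Some realization has variance at least $\frac14\mathbb P(a\ne b)(1\wedge4\varepsilon/\gamma^2)$.

By Lemma 12,

$$
\mathbb E[1\wedge\varepsilon\rho^2]\le2\,\mathbb E[1\wedge\varepsilon\Delta^2]+2\,\mathbb P(a\ne b)(1\wedge4\varepsilon/\gamma^2).
$$

So one of the two variances is at least $\frac1{40}\mathbb E[1\wedge\varepsilon\rho^2]$. Apply Lemma 11(ii). $\square$

*Proof of Theorem 4.* Summing (2) without the indicator gives $\Lambda\le\frac12\mathbb E\rho^2$.

If $|f(a)-f(b)|\le\ell(a,b)$ for all pairs, then $\mathcal E_q(f)\le1$, so $\Lambda\ge\mathrm{Var}_p(f)$. Truncation extends this to unbounded $f$. Taking $f=S/\lambda$ gives $\Lambda\ge V/\lambda^2$, and taking $f=\varphi$ gives $\Lambda\ge\mathrm{Var}_p(\varphi)$.

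Next, let the values of $f$ be independent fair bits. The expected variance is $\frac14(1-\Vert p\Vert_2^2)$, while $\mathbb E\,\mathcal E_q(f)\le\gamma^2/8$ for every $q$. Hence $\Lambda\ge\alpha^2$. Lemma 12 and Minkowski's inequality now give

$$
(\tfrac12\mathbb E\rho^2)^{1/2}\le\mathrm{Var}_p(\varphi)^{1/2}+\alpha\le2\sqrt\Lambda.
$$

For the last claim, let $t_*>1$ attain $\lambda$, and put $D=2t_*/\gamma$. Walk from $a$ to $b$, where $S(a)\le S(b)$. While the remaining surprisal difference exceeds $D$, move to the largest surprisal within $D$ of the current one. Each such step advances by at least $D-g\ge D(1-\gamma g/2)$ and has length at most $D/\lambda$. By convexity of $\cosh$, a final step of size $s\le D$ has length at most $2/\gamma+s/\lambda$. Thus

$$
\rho(a,b)\le\frac2\gamma\mathbf 1\{a\ne b\}+\frac{|S(a)-S(b)|}{\lambda(1-\gamma g/2)},
$$

and Minkowski's inequality finishes the proof. $\square$

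*Proof of Corollary 5.* By (2) and Theorem 4, the design satisfies $\mathrm{Var}(f)\le4\Lambda_0\mathcal E_{q_x}(f)$ at every prompt. Apply Lemma 10. $\square$

### B.3 Proofs for Section 4

The lower bounds use a function that rises only at surprisal levels where the sampler has little mass.

**Lemma 13.** *Let $I=[s,s+W]$, with $p(S\le s)\ge u$ and $p(S\ge s+W)\ge u$. For any sampler $\mu$, define the probability density*

$$
h(y)=\tfrac\gamma4\,\mathbb E_{a\sim\mu}e^{-\gamma|S(a)-y|/2},
$$

*and let $M=\int_Ih\le1$. Then some $f:\mathcal A\to[0,1]$ satisfies*

$$
\mathrm{Var}_p(f)\ge\frac u2,\qquad\mathcal E_{\mu\otimes\mu}(f)\le\frac{128M^2}{\gamma W^3}.
$$

*Proof.* The set $G=\{y\in I:h(y)\le2M/W\}$ has Lebesgue measure $|G|\ge W/2$. Let $f(a)=|G\cap(-\infty,S(a)]|/|G|$. It takes each of the values 0 and 1 with probability at least $u$, which gives the variance bound.

Let $I_{ab}$ be the interval between $S(a)$ and $S(b)$, and let $\Delta$ be its length. We have $\ell^{-2}\le\gamma^2e^{-\gamma\Delta}$ and $\gamma\Delta\le e^{\gamma\Delta/2}$. Hence

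$$
\frac{(f(a)-f(b))^2}{\ell(a,b)^2}\le\frac{\gamma\,|G\cap I_{ab}|\,e^{-\gamma\Delta/2}}{|G|^2}\le\frac\gamma{|G|^2}\int_Ge^{-\gamma|S(a)-y|/2}e^{-\gamma|S(b)-y|/2}\,dy.
$$

By independence, $\mathcal E_{\mu\otimes\mu}(f)\le\frac{16}{\gamma|G|^2}\int_Gh^2\le\frac{128M^2}{\gamma W^3}$. $\square$

For the upper bounds, split the responses into bins

$$
A_j=\{a:s_0+jw\le S(a)<s_0+(j+1)w\}.
$$

Write $m_j=p(A_j)$ and $p_j=p(\cdot\mid A_j)$. *Rung $i$* joins bins $i-1$ and $i$. Let $P_j=\{0,\dots,j\}$ for $j\ge0$, and $P_j=\{j+1,\dots,0\}$ for $j<0$.

**Lemma 14.** *Let $\mathcal J\supseteq\{-1,0\}$ be an interval of nonempty bins. Suppose $q\ge\sum_ic_i\,p_{i-1}\otimes p_i$, where the sum is over the rungs inside $\mathcal J$. Then, for $0\le f\le1$,*

$$
\mathrm{Var}_p(f)\le\sum_{j\notin\mathcal J}m_j+\frac{4e^{2\gamma w}}{\gamma^2}\,\mathcal E_q(f)\sum_{j\in\mathcal J}m_j\sum_{i\in P_j}\frac1{c_i}.
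$$

*Proof.* Take independent $a_j\sim p_j$, and set $D_i=\mathbb E(f(a_i)-f(a_{i-1}))^2$ and $\bar f=\mathbb Ef(a_0)$. On each rung $\ell\le2e^{\gamma w}/\gamma$, so $\sum c_iD_i\le4e^{2\gamma w}\mathcal E_q(f)/\gamma^2$. For $j\in\mathcal J$,

$$
\mathbb E(f(a_j)-\bar f)^2\le\Big(\sum_{i\in P_j}\sqrt{D_i}\Big)^2\le\sum_{i\in P_j}\frac1{c_i}\cdot\sum_ic_iD_i.
$$

The first step uses the Jensen and Minkowski inequalities if $j\ne0$, and $\mathrm{Var}f(a_0)\le D_0$ if $j=0$. Average over $j$, using $|f-\bar f|\le1$ outside $\mathcal J$. $\square$

For a regular reference, put

$$
N=\gamma\sqrt V\ge1,\qquad t_i=\frac N{3(N+|i|)^2},
$$

so that $\sum_{i\in\mathbb Z}t_i\le1$. Suppose $\gamma w\asymp1$ and $|s_0-\mathbb ES|\lesssim\sqrt V$. The moment condition gives $\sum_jm_j(N+|j|)^r\lesssim N^r$ for $0\le r\le5$. Since $|P_j|\le N+|j|$,

$$
\sum_jm_j\sum_{i\in P_j}\frac1{t_i}\lesssim N^2,\qquad\sum_jm_j\sum_{i\in P_j}\frac1{t_{i-1}t_i}\lesssim N^3. \tag{3}
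$$

*Proof of Theorem 7.* Any output in $\Pi$ has loss at most $\ln4$, which accounts for the cap at 1. Take $s_0=\mathbb ES$ and $w=K/\gamma$. By the gap condition, the nonempty bins form an interval $\mathcal J\supseteq\{-1,0\}$.

Choose a design with $c_i=t_i$. Lemmas 14 and 11(i), together with (3), bound the risk by $O(\varepsilon N^2/\gamma^2)=O(V\varepsilon)$. Next choose a sampler $\mu\ge\sum_{j\in\mathcal J}t_jp_j$. Then $\mu\otimes\mu$ has $c_i=t_{i-1}t_i$, and the risk is $O(\varepsilon N^3/\gamma^2)=O(\gamma V^{3/2}\varepsilon)$.

For the lower bounds, let $Z=(S-\mathbb ES)/\sqrt V$. Hölder's inequality gives $\mathbb E|Z|\ge K^{-1/3}$. Since $\mathbb EZ=0$, the positive and negative parts each have mean at least $K^{-1/3}/2$. The Paley–Zygmund inequality then gives

$$
\mathbb P(\pm Z\ge K^{-1/3}/4)\ge K^{-2/3}/16.
$$

The first lower bound follows from Theorem 3 and $\rho(a,b)\ge|S(a)-S(b)|$. The second follows from Lemmas 13 and 11(ii), with $u\asymp1$, $W\asymp\sqrt V$ and $M\le1$. $\square$

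### B.4 Proofs for Section 5

*Proof of Theorem 8.* We first derive two bounds for regular references, and then evaluate them in each family. Note that $\varepsilon N^3/(\gamma^2k^2)=1/\tau$.

**A general lower bound.** A pool contains fewer than $k^2$ pairs, so every selection rule satisfies $\mathcal E_q\le k^2\mathcal E_{p\otimes p}$. Lemma 13 with $\mu=p$, Lemma 11(ii) and Theorem 7 give

$$
\mathsf M_k^{\rm pool}\gtrsim(1\wedge V\varepsilon)+u\min\Big\{1,\frac{\varepsilon\gamma W^3}{k^2M^2}\Big\}. \tag{4}
$$

**A general upper bound.** Fix bins as in (3), and an interval $\mathcal J$ as in Lemma 14. Call a rung inside $\mathcal J$ *available* if the pool meets both its bins, and let $v_i$ be the probability of this event. The selection rule is as follows.

1. Keep each available rung independently with probability $1\wedge(t_i/v_i)$.
2. Choose a kept rung uniformly, and label the first pool members in its two bins.
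3. If no rung is kept, label any pair.

Steps 1 and 2 use only bin indices. So, given that rung $i$ is chosen, the pair has law $p_{i-1}\otimes p_i$.

Multinomial counts are negatively associated: increasing functions of disjoint sets of counts have nonpositive covariance [18]. Given that $i$ is kept, any $i'$ with $|i-i'|\ge2$ is therefore kept with probability at most $t_{i'}$. The conditional mean number of kept rungs is thus at most 4. By Jensen's inequality, rung $i$ is chosen with probability $c_i\ge\min(v_i,t_i)/4$.

Splitting the pool in two gives

$$
v_i\ge(1-e^{-\lfloor k/2\rfloor m_{i-1}})(1-e^{-\lfloor k/2\rfloor m_i}).
$$

Since $1/(1-e^{-x})\le1+1/x$, we obtain $1/c_i\lesssim1/t_i+k^{-2}(m_{i-1}^{-2}+m_i^{-2})$. Lemmas 14 and 11(i), together with (3), yield

$$
\mathsf M_k^{\rm pool}\lesssim V\varepsilon+\sum_{j\notin\mathcal J}m_j+\frac{\Sigma}{\tau N^3},\qquad
\Sigma=\sum_{j\in\mathcal J}m_j\sum_{i\in P_j}(m_{i-1}^{-2}+m_i^{-2}). \tag{5}
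$$

Only differences of surprisals matter, so below we shift $S$ by a constant.

**Family (a).** Generate an infinite token sequence, conditioning each step on not stopping. Then toss the stopping coins along it. Let $Y_h$ be the surprisal of the first $h$ tokens under the reference, and let $s_h$ be the stopping probability after them. The value $Y$ at stopping has tail

$$
T(y)=\mathbb P(Y\ge y)=\mathbb E\prod_{h:\,Y_h<y}(1-s_h).
$$

For $z\ge K$, the interval $[y,y+z)$ contains at most $2Kz$ of the $Y_h$. If $y\ge0$, it contains at least $z/(2K)$ of them. For $H\ge2K$, this gives

$$
e^{-4K^2z/H}\le T(y+z)/T(y)\le e^{-z/(2K^2H)}.
$$

Subtract $\ln(H/K)$ from $S$, so that $Y\le S\le Y+K$. Then $F(y)=p(S\ge y)$ lies between $T(y)$ and $T(y-K)$, and $F(0)=1$. For $z\ge2K$,

$$
e^{-6K^2z/H}\le F(y+z)/F(y)\le e^{-z/(4K^2H)}. \tag{6}
$$

In both ratio bounds, the left inequality holds for all real $y$ and the right one for $y\ge0$.

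By (6), the gap is at most $2K$ and $\mathbb ES^5\lesssim H^5$. Also, $p(S<H)\gtrsim1$ and $p(S\ge2H)\gtrsim1$. Hence $V\asymp H^2$, and $p$ is regular once $\gamma H$ is large.

*Upper bound.* We may assume $\tau\ge1$. Take $s_0=w=2K/\gamma$ and $F_j=F((j+1)w)$ for $j\ge-1$. By (6), $F_{j+1}/F_j=e^{-\Theta(1/N)}$, so $m_j\asymp F_j/N$. For $\mathcal J=\{-1,\dots,J\}$, two geometric sums give

$$
\Sigma\lesssim\sum_{j\le J}\frac{F_j}N\cdot\frac{N^3}{F_j^2}\lesssim\frac{N^3}{F_J}.
$$

Choose $J\ge0$ with $F_J\asymp\tau^{-1/2}$ and apply (5).

*Lower bound.* Choose $y\ge H$ with $F(y)\asymp1\wedge\tau^{-1/2}$, and let $I=[y,y+H]$. By (6), we may take $u\asymp F(y)$. The function $h$ is the density of $S+\xi$, where $\xi$ is an independent Laplace variable of scale $2/\gamma$. If $\gamma H\ge24K^2$, then (6) gives

$$
M\le\mathbb EF(y-\xi)\le F(y)\,\mathbb Ee^{6K^2(|\xi|+2K)/H}\lesssim F(y).
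$$

Since $\varepsilon\gamma H^3/k^2\asymp1/\tau$, inequality (4) proves part (a).

**Family (b).** Center $S$, and let $c$ be small. The assumption $2\le e^{c\gamma^2H}$ then makes $N\asymp\gamma\sqrt H$ as large as we need. Single-token edits show that the gap is $O(1)$. Hoeffding's inequality gives $\mathbb E|S|^5\lesssim H^{5/2}$, so $p$ is regular.

*Bin masses.* Let $\kappa(\theta)=\ln\mathbb Ee^{\theta S}$ and $p^\theta=pe^{\theta S-\kappa(\theta)}$. For $|\theta|\le1$, the tokens remain independent under $p^\theta$, and $\kappa''(\theta)\asymp H$. By the Berry–Esseen theorem, the distribution function of $S$ under $p^\theta$ is within $O(H^{-1/2})$ of the matching Gaussian one.

Take $s_0=0$ and $w=w_0/\gamma$, where $w_0\ge4$ is a large constant. For small $c$ we have $w\le\sqrt H$. Then every interval of length $w$ has $p^\theta$-mass $O(1/N)$, and the one starting at the mean $\kappa'(\theta)$ has mass $\asymp1/N$.

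There is a constant $0<c_1\le1$ such that, for real $|j|\le c_1N^2$, the equation $\kappa'(\theta)=jw$ has a solution with $|\theta|\le1/w\le\gamma/4$. Put $\psi(j)=\theta jw-\kappa(\theta)$. Then

$$
\psi(0)=\psi'(0)=0,\qquad\psi'(j)=\theta w\in[-1,1],\qquad\psi''\asymp N^{-2}.
$$

For integer $j$ in this range, changing measure to $p^\theta$ gives

$$
m_j\asymp e^{-\psi(j)}/N. \tag{7}
$$

*The cutoff.* Let $z=\sqrt{\ln\tau}$, and let $J$ be the least integer with $J\ge N$ and $e^{2\psi(J)}\ge\tau z$. Since $\psi(j)\asymp j^2/N^2$, a small $c$ ensures $3J\le c_1N^2$. Moreover, $e^{2\psi(J)}\asymp\tau z$ and $J\asymp Nz$. Put $L=N^2/J\in[3,N]$ and $u_*=Lm_J$. Then

$$
u_*\asymp\tau^{-1/2}z^{-3/2},\qquad\frac{L^3}{\tau N^3}\asymp u_*^2. \tag{8}
$$

From now on $\theta$ is the tilt for $J$, so $\theta w\asymp1/L$.

*Upper bound.* Changing measure gives

$$
p(S\ge Jw)\lesssim\frac{e^{-\psi(J)}}N\sum_{r\ge0}e^{-\theta wr}\lesssim u_*.
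$$

For $0\le i<j\le J$, convexity gives

$$
\psi(j)-\psi(i)\ge(j-i)\psi(j)/j\ge c_2(j-i)j/N^2
$$

for a constant $c_2>0$. Let $L_j=\min(N,N^2/j)$, with $L_0=N$. By (7), the inner sum in $\Sigma$ is $O(L_j/m_j^2)$. The bins $0\le j\le J$ therefore contribute to $\Sigma$ at most a constant times

$$
\frac1{m_J}\sum_{j=0}^JL_je^{-c_2(J-j)/L}\lesssim\frac{L^2+NLe^{-c_2J/(2L)}}{m_J}\lesssim\frac{L^2}{m_J}=\frac{L^3}{u_*}.
$$

The first step splits the sum at $J/2$. The second uses $N/L=J/N$ and $J/L=(J/N)^2$.

The negative bins are treated in the same way, with their own cutoff, which also satisfies (8). Now (5) gives $\mathsf M_k^{\rm pool}\lesssim V\varepsilon+u_*$.

*Lower bound.* Take $I=[Jw,(J+\lceil L\rceil)w]$. Since $\psi'\lesssim1/L$ on $[0,3J]$, every bin from $J-\lceil L\rceil$ to $J+2\lceil L\rceil$ has mass $\asymp m_J$. So we may take $u\asymp u_*$. For $y\ge Jw$, using $0\le\theta\le\gamma/4$,

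$$
h(y)\le e^{\kappa(\theta)-\theta y}\,\frac\gamma4\,\mathbb E_{p^\theta}e^{-\gamma|S-y|/4}\lesssim\frac{\gamma e^{-\psi(J)}}N\asymp\gamma m_J.
$$

The middle step sums over intervals of length $w$. Since $W\asymp L/\gamma$, it follows that $M\lesssim u_*$. By (8), $\varepsilon\gamma W^3/k^2\asymp u_*^2$. Inequality (4) now proves part (b). $\square$
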